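# Sharp error bounds for scaled underdamped Langevin dynamics with oscillating Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract**. Zajic proved a convergence bound for the underdamped Langevin equation with a friction matrix, assuming that the Hessian of the potential stays within $\Theta m$ of a matrix with smallest eigenvalue $m$. We ask for the best dependence on $\Theta$ that any friction matrix can provide, allowing auxiliary Gaussian coordinates. The optimal worst-case Wasserstein error from time $t$ onward is of order $\Theta^{\lfloor t\sqrt m/\pi\rfloor}$. The optimal exponential rate is $\frac{\sqrt m}{\pi}\left(\log\frac1\Theta+3\log\log\frac1\Theta+O(1)\right)$. Neither statement depends on the dimension or the condition number. The lower bounds also hold for generalized and higher-order Langevin equations of any order.

## 1. Introduction

The friction in the underdamped Langevin equation may be any positive semidefinite matrix, since a matching change in the noise preserves the stationary distribution. Zajic [1] used this freedom to improve the bounds of [2] for nearly Gaussian densities. He took the friction proportional to the Hessian at a well-chosen point, and measured by a number $\Theta$ how far the Hessian moves from that value. The resulting convergence rate is proportional to $1-2\Theta$.

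In this work we ask how fast the best friction can be for a given $\Theta$. One might expect a rate that tends, as $\Theta\to0$, to the rate $\sqrt m$ of the slowest mode under critical damping. We allow the density to be enlarged by independent Gaussian coordinates, which need not change $m$ or $\Theta$. The optimal rate then diverges, and we determine it up to an additive constant. At finite times the answer is a staircase. The error can be made to gain one factor of $\Theta$ in each half period of the slowest mode, and no friction obtains the next factor earlier.

Our construction imitates a string with a perfectly absorbing end, which comes to rest in finite time [3]. It uses the standard Laguerre approximation of a delay, together with the fact that rank-one damping can realize a prescribed spectrum [4]. Our lower bounds combine Bohman's extremal problem for characteristic functions [5], Titchmarsh's convolution theorem [6], and the omitted-value formulation of gain margins from control theory [7].

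The paper is organized as follows. We first recall the scaled equation and the bound of [1], and describe our choice of friction. We then state and prove the theorems, leaving four supporting lemmas to the end.

We mention the closest earlier results. For non-Gaussian densities, scalar friction gives rates of order $\sqrt m$ in $L^2$ [8] and in entropy [9], and Wasserstein rates appear in [10]. Hessian-dependent friction is studied in [11]. None of these rates exceeds $\sqrt m$. Larger rates are known for exactly linear equations: friction that does not commute with the Hessian can beat critical damping [12, 13], and one auxiliary variable per coordinate gives $\sqrt{3m}$ [14]. In the other direction, [14, 15] bound the relaxation time below by a multiple of $1/\sqrt m$, which does not limit the decay after that time. We are not aware of earlier results showing that an unbounded gain survives for non-Gaussian densities, or of a matching obstruction.

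## 2. Background and Algorithm

The density of interest is $p^*(x)\propto e^{-f(x)}$ on $\mathbb R^d$. For a symmetric matrix $A\succeq0$, the scaled underdamped Langevin equation is

$$dv_t=-Av_t\,dt-\nabla f(x_t)\,dt+\sqrt{2A}\,dB_t,\qquad dx_t=v_t\,dt. \tag{1}$$

There are two further parameters in [1]. One can be absorbed in $A$. The other sets the unit of time, which we have fixed by making the stationary velocity standard Gaussian.

Let $H$ be positive definite with smallest eigenvalue $m$, and let $0<\Theta<1$. We assume the following.

(A) The function $f$ is twice continuously differentiable and $\|\nabla^2f(x)-H\|_2\le\Theta m$ for all $x$.

In [1], $H$ is the Hessian at the point that minimizes $\Theta$, and our $m$ is written $\hat m$.

We may also apply (1) to an enlarged potential $f(x)+\frac12\langle y,Ky\rangle$ with $K\succ0$, and discard $y$. Collecting all velocities and $K^{1/2}y$ in one vector $w$ gives a special case of

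$$dw_t=-\Gamma w_t\,dt-(\nabla f(x_t),0)\,dt+(\Gamma+\Gamma^T)^{1/2}dB_t,\qquad dx_t=v_t\,dt. \tag{2}$$

Here $w\in\mathbb R^{d+q}$ with $q\ge0$, the first $d$ coordinates of $w$ form $v$, and $\Gamma$ is any constant matrix with $\Gamma+\Gamma^T\succeq0$. The distribution $p^*\otimes N(0,I)$ is stationary. We call (2) a *linear thermostat*. This class contains (1), the Markovian generalized Langevin equations of [16], and the higher-order Langevin equations.

We start with $x_0\sim p_0$ and an independent $w_0\sim N(0,I)$, and write $p_t$ for the law of $x_t$. With $W_2$ the Wasserstein distance of order 2, the error is

$$E(t)=\sup_{t'\ge t}\ \sup_{p_0}\frac{W_2(p_{t'},p^*)}{W_2(p_0,p^*)},$$

where $p_0\ne p^*$ has finite second moment. We include later times because an undamped oscillator can pass through the correct law and leave it again.

In these units, the continuous-time estimate in the proof of [1, Theorem 1] concerns $A=\sqrt{2/m}\,H$ and $\Theta\le1/2$, and gives

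$$E(t)\le4\exp\left(-(1-2\Theta)\sqrt{m/2}\;t\right).$$

For our choice of friction, fix an integer $n\ge1$ and set

$$r=\cot\frac{\pi}{4n},\qquad \omega_j=r\tan\frac{(2j-1)\pi}{4n},\qquad b_j=\sqrt{\frac{r^2+\omega_j^2}{nr}},\qquad j=1,\dots,n.$$

Thus $1=\omega_1<\dots<\omega_n$.

**Algorithm**:

Inputs: Matrix $H$. Integer $n$. Time $t$. Initial point $x_0$.

1. Set $z_1=x_0$. Independently draw $z_j\sim N(0,\omega_j^{-2}H^{-1})$ for $2\le j\le n$, and standard Gaussian velocities.

2. Run (1) on $(\mathbb R^d)^n$ for time $t$, with potential and friction
$$f(z_1)+\frac12\sum_{j=2}^n\omega_j^2\langle z_j,Hz_j\rangle,\qquad A=bb^T\otimes H^{1/2}.$$

3. Return $z_1$.

For $n=1$ this is critical damping, $A=2H^{1/2}$. For every $n$ the enlarged potential satisfies (A) with the same $m$ and $\Theta$. The argument of $\nabla f$ also moves at the same stationary speed for every $n$.

## 3. Theorem Statements and Proofs

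Our lower bounds use a single potential, so they hold even if the friction is tuned with full knowledge of $f$. Let $\xi$ be a unit vector with $H\xi=m\xi$, and set

$$f_\Theta(x)=\tfrac12\langle x,Hx\rangle+\Theta\,\phi\big(\sqrt m\,\langle\xi,x\rangle\big),\qquad \phi''(y)=\sin\log\log(3+y^2),$$

with $\phi(0)=\phi'(0)=0$. This potential satisfies (A). Below, $C$ denotes a universal constant whose value may change.

**Theorem 1.** Let $0<\Theta\le1/2$.

(a) If $n\ge C\Theta^{-1/2}$, then for every $f$ satisfying (A) the algorithm achieves
$$E(t/\sqrt m)\le40\,\Theta^{\lfloor t/\pi\rfloor}\qquad\text{for all }t\ge0.$$

(b) For each $t>0$ there is $\eta(t)>0$, depending on $t$ alone, such that for $f=f_\Theta$ every linear thermostat has
$$E(t/\sqrt m)\ge\eta(t)\,\Theta^{\lfloor t/\pi\rfloor}.$$

**Theorem 2.** Let $\rho\ge2$.

(a) If $\Theta\le\frac1{18}\rho^3e^{-\pi\rho}$ and $n\ge9\rho^{3/2}$, then for every $f$ satisfying (A) the algorithm achieves
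$$E(t/\sqrt m)\le3e^{-\rho(t-\pi)}\qquad\text{for all }t\ge0.$$

(b) If $f=f_\Theta$ and some linear thermostat has $E(t/\sqrt m)=O(e^{-\rho t})$ as $t\to\infty$, then
$$\Theta\le C\rho^3e^{-\pi\rho}.$$

Consequently, as $\Theta\to0$, the best rate that can be guaranteed under (A) is

$$\frac{\sqrt m}{\pi}\left(\log\frac1\Theta+3\log\log\frac1\Theta+O(1)\right),$$

uniformly in $d$ and $H$. It is reached with $n=O(\log^{3/2}(1/\Theta))$.

At the other extreme, the gain disappears. Note that $(1-\Theta)m$ is the strong convexity constant of $f_\Theta$.

**Theorem 3.** Suppose $\kappa=(1+\Theta)/(1-\Theta)\ge4$. If $f=f_\Theta$ and some linear thermostat has $E(t)=O(e^{-\lambda t})$, then

$$\lambda\le\frac{\sqrt{(1-\Theta)m}}{1-\frac32\kappa^{-1/3}}.$$

**Remark:** Let $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$. The enlargement of $f_\Theta$ is again of the form $f_\Theta$, with $H$ replaced by $\Omega^2\otimes H$. For that density, Theorems 1 and 2 describe the best friction in (1) itself, with no further coordinates.

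Replacing $x$ by $\sqrt m\,x$ and $t$ by $\sqrt m\,t$, we assume from now on that $m=1$. Convolutions and Laplace transforms are taken on $[0,\infty)$. Let $g_n(t)$ be the first coordinate of the solution in $\mathbb R^n$ of

$$\ddot\zeta+bb^T\dot\zeta+\Omega^2\zeta=0 \tag{3}$$

with $\zeta(0)=0$ and $\dot\zeta(0)=(1,0,\dots,0)$. Define

$$\bar g_n(t)=\sup_{t'\ge t}|g_n(t')|,\qquad M_n(\rho)=\int_0^\infty e^{\rho t}\,\bar g_n(t)\,dt.$$

Lemma 2 shows that, for any numbers $\rho_j\ge0$, the algorithm satisfies

$$E(t)\le\sum_{j\ge0}\Theta^jM_n(\rho_j)^{j+1}e^{-\rho_jt}. \tag{4}$$

**Proof of Theorem 1:** Put $k=\lfloor t/\pi\rfloor$.

(a) Define $\alpha$ by $e^{\pi\alpha}=1.9$. The function $\psi$ of Lemma 1 is nonincreasing on $[0,\pi]$, and its integral is $\frac{3\pi}5-\frac25\sqrt{3\pi/5}<1.34$. By Lemma 1(ii) and Chebyshev's integral inequality,

$$\limsup_nM_n(\alpha)\le1.34\cdot\frac{0.9}{\log1.9}<1.9.$$

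Hence $M_n(\alpha)\le1.9$ once $n$ exceeds a universal constant. Take $\rho_j=\alpha$ for $j\ge k$. These terms of (4) sum to at most

$$\sum_{j\ge k}\Theta^j\,1.9^{\,j+1-k}\le38\,\Theta^k.$$

For $j<k$ take $\rho_j=\beta=(9/\Theta)^{1/3}\ge2$. If $n\ge27\Theta^{-1/2}$, Lemma 1(i) gives $M_n(\beta)\le\Theta e^{\pi\beta}$. Also $e^{-\pi\beta}\le9\beta^{-3}=\Theta$. The $j$th term is therefore at most

$$\Theta^{2j+1}e^{-(k-1-j)\pi\beta}\le\Theta^{k+j}.$$

These terms sum to at most $2\Theta^k$, which proves (a).

(b) Suppose no such $\eta(t)$ exists. Then there is a sequence of dimensions, matrices $H$, values $\Theta_l$ and thermostats for which $E(t)\le\Theta_l^k/l^{k+1}$. Put $\delta_l=\Theta_l/l$, so that $\delta_l\to0$. The functions of Lemma 3 satisfy

$$|c^{(l)}_\theta(t')|\le\delta_l^k/l\qquad\text{for }t'\ge t,\ |\theta|\le\delta_l.$$

Iterating Lemma 3(iii) gives

$$c^{(l)}_\theta=\sum_{j\ge0}(-\theta)^ja^{(l)}_j,\qquad a_j^{(l)}=(g^{(l)})^{*j}*c^{(l)},\qquad|a_j^{(l)}(t')|\le\frac{(t')^j}{j!}.$$

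Fix $t'\ge t$. For $|y|\le1$ we obtain

$$\Big|\sum_{j=0}^k(-\delta_ly)^ja_j^{(l)}(t')\Big|\le\delta_l^k/l+\delta_l^{k+1}e^{t'}=o(\delta_l^k).$$

All norms on polynomials of degree at most $k$ are equivalent, so every coefficient of this polynomial in $y$ is $o(\delta_l^k)$. In particular $a_0^{(l)}(t')\to0$ and $a_k^{(l)}(t')\to0$.

By Lemma 3(i) and the Arzelà–Ascoli theorem, along a subsequence $c^{(l)}\to c$ and $g^{(l)}\to g$ locally uniformly. The limits satisfy $c(0)=1$ and $c'=-g$. Both $c$ and $g^{*k}*c$ vanish on $[t,\infty)$. Thus $c$ and $g$ are nonzero and compactly supported, and their supports have the same right endpoint $T$.

Titchmarsh's theorem [6] states that the right endpoints of the supports add when nonzero, compactly supported integrable functions are convolved. It gives

$$(k+1)T\le t.$$

The function $c(|\cdot|)$ is a continuous limit of characteristic functions, and so is a characteristic function. Since $c(y)\ge1-y^2/2$, Fatou's lemma shows that its distribution has second moment at most 1. Bohman's inequality [5] states that a distribution whose characteristic function vanishes outside $[-T,T]$ has second moment at least $\pi^2/T^2$. Hence $T\ge\pi$ and $t\ge(k+1)\pi$, contradicting the definition of $k$. ∎

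**Proof of Theorem 2:** (a) By Lemma 1(i), $\Theta M_n(\rho)\le1/2$. Taking every $\rho_j=\rho$ in (4),

$$E(t)\le2M_n(\rho)e^{-\rho t}\le18\rho^{-3}e^{-\rho(t-\pi)}\le3e^{-\rho(t-\pi)}.$$

(b) By continuity, it suffices to prove the conclusion for every $\rho\ge1$ strictly below the assumed decay rate. Let $c$ and $\mu$ be as in Lemma 3, and let $G$ be as in Lemma 4.

We first bound $G$ on the line $\operatorname{Re}s=-\rho$. In the half plane $\operatorname{Re}s\ge-\rho$, the function $J=\Theta G$ omits the real numbers of modulus at least 1. Each value can therefore be written as $J=\sin(\alpha+i\beta)$ with $|\alpha|<\pi/2$, and

$$|\operatorname{Im}J|=\cos\alpha\,|\sinh\beta|\le\cos\alpha\cosh\beta=\operatorname{Re}\sqrt{1-J^2}.$$

The right side is a bounded harmonic function of $s$, equal to $\sqrt{1-\Theta^2}$ at $s=0$. The Poisson integral formula yields

$$\int_{\mathbb R}|\operatorname{Im}G(-\rho+i\omega)|\,\frac{\rho\,d\omega}{\pi(\rho^2+\omega^2)}\le\frac1\Theta. \tag{5}$$

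Next we use the positivity of $\mu$. Since $c$ decays exponentially and has transform $(1-G(s))/s$, the measure $\mu$ has the even density

$$S(\omega)=\frac{G(-i\omega)-G(i\omega)}{2\pi i\omega}\ge0.$$

This is a rational function without real poles. Set $T=\pi-1/\rho$ and $\nu=\pi/T\in(1,2)$, and define

$$F(\omega)=(\omega^2-\nu^2)e^{-\omega^2/\rho^2}S(\omega),\qquad\widetilde F(t)=\int_{\mathbb R}e^{i\omega t}F(\omega)\,d\omega.$$

Then $F$ is an even Schwartz function, nonnegative for $|\omega|\ge\nu$. By Poisson summation,

$$\sum_{j\in\mathbb Z}(-1)^j\widetilde F(jT)=2\nu\sum_{l\text{ odd}}F(l\nu)\ge0.$$

On the other hand, $(\omega^2-\nu^2)(e^{-\omega^2/\rho^2}-e^{-\nu^2/\rho^2})\le0$ and $\int\omega^2d\mu\le1$. Hence

$$\widetilde F(0)\le e^{-\nu^2/\rho^2}(1-\nu^2)\le-\frac{2e^{-4}}{\pi\rho}.$$

The last two displays imply

$$\frac1\rho\le C\sum_{j\ge1}|\widetilde F(jT)|. \tag{6}$$

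It remains to estimate $\widetilde F(t)$ for $t>0$. Put $V(s)=(s^2+\nu^2)e^{s^2/\rho^2}/s$. The function $V(s)(G(s)-G(-s))$ is analytic on $|\operatorname{Re}s|\le\rho$ and equals $2\pi F(\omega)$ at $s=i\omega$. Its Gaussian decay allows us to move the line of integration:

$$\widetilde F(t)=\frac1{2\pi i}\int_{\operatorname{Re}s=-\rho}e^{st}V(s)\big(G(s)-G(-s)\big)\,ds.$$

On this line $\overline{G(s)}=G(-2\rho-s)$, and so

$$G(s)-G(-s)=2i\operatorname{Im}G(s)+\big[G(-2\rho-s)-G(-s)\big].$$

For $-3\rho\le\operatorname{Re}s\le-\rho$ and $\omega=\operatorname{Im}s$, we have

$$|V(s)|\le C(\rho+|\omega|)e^{-\omega^2/\rho^2}\le\frac{C\rho^3}{\rho^2+\omega^2}.$$

By (5), the term $2i\operatorname{Im}G$ contributes at most $C\rho^2e^{-\rho t}/\Theta$. The bracketed term is bounded and analytic on $\operatorname{Re}s\le-\rho$, and we move its integral to $\operatorname{Re}s=-3\rho$. There it has modulus at most 2 by Lemma 4, so it contributes at most $C\rho^2e^{-3\rho t}$. Thus

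$$|\widetilde F(t)|\le C\rho^2e^{-\rho t}/\Theta.$$

Substituting in (6) and using $\rho T=\pi\rho-1\ge2$ gives $\Theta\le C\rho^3e^{-\pi\rho}$.

The formula for the optimal rate follows by taking logarithms in (a) and (b). ∎

**Remark:** Lemma 1(ii) gives $\limsup_nM_n(\rho)\le\frac2\pi\rho^{-3}e^{\pi\rho}$. By (4), the rate $\rho\sqrt m$ is therefore attained for large $n$ whenever $\Theta<\frac\pi2\rho^3e^{-\pi\rho}$. For example, $\Theta=0.02$ permits the rate $2\sqrt m$, twice what critical damping achieves on the exact Gaussian.

**Proof of Theorem 3:** Take $0<\rho<\lambda$. By Lemma 4,

$$U=\operatorname{Re}\sqrt{\frac{1+\Theta G}{1-\Theta G}}$$

is positive and harmonic on $\operatorname{Re}s>-\rho$, with $U(0)=\sqrt\kappa$. For real $s>0$, Harnack's inequality gives $U(0)\le(1+s/\rho)U(s)$. By Lemma 3(ii) and Jensen's inequality,

$$0\le G(s)=\int\frac{\omega^2}{s^2+\omega^2}\,d\mu(\omega)\le\frac1{1+s^2}.$$

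Writing $s=y\sqrt{1-\Theta}$, we get $U(s)^2\le(\kappa+y^2)/(1+y^2)$. Therefore

$$1+\frac{y\sqrt{1-\Theta}}{\rho}\ge\sqrt{\frac{1+y^2}{1+y^2/\kappa}}\ge y\left(1-\frac{y^2}{2\kappa}\right).$$

The choice $y=\kappa^{1/3}$ gives $\sqrt{1-\Theta}/\rho\ge1-\frac32\kappa^{-1/3}$. Now let $\rho\uparrow\lambda$. ∎

We now prove the supporting lemmas. The first two concern the algorithm, and the last two an arbitrary linear thermostat.

**Lemma 1.** All solutions of (3) decay exponentially. Moreover:

(i) If $\rho\ge2$ and $n\ge9\rho^{3/2}$, then $M_n(\rho)\le9\rho^{-3}e^{\pi\rho}$.

(ii) With $\psi(t)=\min\{3/5,(\pi-t)^2/\pi\}$, for every $\rho\ge0$,
$$\limsup_{n\to\infty}M_n(\rho)\le\int_0^\pi e^{\rho t}\psi(t)\,dt.$$

**Proof:** Let $D(s)=\big(\frac{r-s}{r+s}\big)^{2n}$. Since $D(i\omega)=e^{-4ni\arctan(\omega/r)}$, we have $D(\pm i\omega_j)=-1$. Comparing zeros and leading coefficients,

$$1+D(s)=\frac{2\prod_j(s^2+\omega_j^2)}{(s+r)^{2n}}.$$

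The function $(1-D)/(1+D)$ vanishes at infinity. Since $D'/D=-4nr/(r^2-s^2)$, its residue at $\pm i\omega_j$ is $b_j^2/2$. Hence

$$1+\sum_j\frac{b_j^2s}{s^2+\omega_j^2}=1+\frac{1-D}{1+D}=\frac2{1+D}.$$

The determinant formula for a rank-one update now gives

$$\det(s^2I+s\,bb^T+\Omega^2)=(s+r)^{2n},$$

which proves the decay. The Laplace transform of $g_n$ is the $(1,1)$ entry of the inverse of this matrix, so its only pole is $-r$. By the Sherman–Morrison formula it equals

$$G_n(s)=\frac1{s^2+1}-\frac{b_1^2}{2}\,\frac{s(1+D(s))}{(s^2+1)^2},\qquad\frac{b_1^2}2=\frac1{n\sin(\pi/(2n))}\le1. \tag{7}$$

Let $a\ge1$, $n\ge3a^{3/2}$ and $\operatorname{Re}s=-a$. Since $r\ge n$, we have $r^2\ge9a^3$. Using $\frac\pi{4n}=\arctan\frac1r\ge\frac1r\left(1-\frac1{3r^2}\right)$,

$$\log|D(s)|\le4n\operatorname{artanh}\frac ar\le\frac{\pi a}{\left(1-\frac1{3r^2}\right)\left(1-\frac{a^2}{r^2}\right)}\le\frac{\pi a}{1-\frac4{27a}}\le\pi a+\frac{4\pi}{23}.$$

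Thus $|1+D(s)|\le2e^{\pi a}$. Also $|s^2+1|^2=(|s|^2-1)^2+4a^2\ge\frac45|s|^4$. It follows that

$$|G_n(s)|\le2|s|^{-2}+\tfrac52e^{\pi a}|s|^{-3}. \tag{8}$$

We invert the transform along $\operatorname{Re}s=-a$. The resulting bound on $|g_n|$ decreases in $t$, so it also bounds $\bar g_n$:

$$\bar g_n(t)\le e^{-at}\left(\frac1a+\frac5{2\pi}\frac{e^{\pi a}}{a^2}\right)\le a^{-2}e^{a(\pi-t)}. \tag{9}$$

Use (9) with $a=\rho/2$ for $t\le\pi$ and with $a=2\rho$ for $t>\pi$. This gives $M_n(\rho)\le(8+\frac14)\rho^{-3}e^{\pi\rho}$, proving (i).

As $n\to\infty$, we have $D(s)\to e^{-\pi s}$ and $b_1^2/2\to2/\pi$. Direct integration shows that the limit of (7) is the transform of

$$g_\infty(t)=(1-t/\pi)\sin t\;1_{[0,\pi]}(t).$$

By (8) with $a=1$ and dominated convergence, $g_n\to g_\infty$ uniformly. The inequalities $\sin t\le\pi-t$ and $\sin t\le4t(\pi-t)/\pi^2$ on $[0,\pi]$ give

$$0\le g_\infty(t)\le\min\{(\pi-t)^2/\pi,\ 16/27\}\le\psi(t).$$

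As $\psi$ is nonincreasing, $\limsup_n\bar g_n\le\psi1_{[0,\pi]}$. Finally, (9) with $a=\rho+1$ provides an integrable majorant for $e^{\rho t}\bar g_n$, and (ii) follows. ∎

**Lemma 2.** Under (A), the algorithm satisfies (4).

**Proof:** Let $c_n$ be the first coordinate of the solution of (3) with $\zeta(0)=(1,0,\dots,0)$ and $\dot\zeta(0)=0$. Differentiating (3) and using $\omega_1=1$ gives $c_n'=-g_n$. Since $c_n(t)\to0$,

$$|c_n(t)|\le\bar c_n(t):=\int_t^\infty\bar g_n\le M_n(\rho)e^{-\rho t}\qquad\text{for all }\rho\ge0.$$

Couple $x_0\sim p_0$ and $x_0'\sim p^*$ optimally. Run two copies of the algorithm with the same remaining initial variables and the same Brownian motion. The second copy is stationary.

Write $\nabla f(x)=Hx+h(x)$, so that $h$ is $\Theta$-Lipschitz. In an eigendirection of $H$ with eigenvalue $\sigma^2$, the linear part of the difference equation is (3) run at speed $\sigma$. By Duhamel's formula, $\Delta_t=x_t-x_t'$ satisfies

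$$\Delta_t=c_n(tH^{1/2})\Delta_0-\int_0^tH^{-1/2}g_n\big((t-\tau)H^{1/2}\big)\big(h(x_\tau)-h(x'_\tau)\big)\,d\tau.$$

Since $H\succeq I$, this gives $|\Delta|\le|\Delta_0|\,\bar c_n+\Theta\,\bar g_n*|\Delta|$. We iterate this inequality. The remainder tends to zero on bounded intervals because $\bar g_n$ is bounded. Thus

$$|\Delta_t|\le|\Delta_0|\sum_{j\ge0}\Theta^j(\bar g_n^{*j}*\bar c_n)(t)\le|\Delta_0|\sum_{j\ge0}\Theta^jM_n(\rho_j)^{j+1}e^{-\rho_jt}.$$

The last sum is deterministic and nonincreasing in $t$. Taking $L^2$ norms proves (4). ∎

For a linear thermostat and $|\theta|\le\Theta$, consider the noiseless equation

$$\dot w=-\Gamma w-\big((H+\theta\xi\xi^T)x,\,0\big),\qquad\dot x=v,\qquad x(0)=\xi,\quad w(0)=0. \tag{10}$$

Put $c_\theta(t)=\langle\xi,x(t)\rangle$, $c=c_0$ and $g=-c'$.

**Lemma 3.**

(i) $c(0)=1$, $g(0)=0$, and $|c|,|g|,|g'|\le1$.

(ii) $c(|t|)=\int e^{i\omega t}d\mu(\omega)$ for a symmetric probability measure $\mu$ with $\int\omega^2d\mu\le1$.

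(iii) $c_\theta=c-\theta\,g*c_\theta$.

(iv) For $f=f_\Theta$, we have $E(t)\ge|c_\theta(t')|$ whenever $t'\ge t$ and $|\theta|\le\Theta$.

**Proof:** For $\theta=0$, the energy $\langle x,Hx\rangle+|w|^2$ is nonincreasing along every solution. The solution of (10) starts with energy 1. Its negative time derivative solves the same equation from $x=0$, $w=(\xi,0)$, and also starts with energy 1. This proves (i). It also identifies $g$ as the response to a unit impulse along $\xi$, so (iii) is Duhamel's formula.

For (ii), take the stationary solution of (2) with $f=\frac12\langle x,Hx\rangle$. The vector $\mathbb E[\langle\xi,x_0\rangle(x_t,w_t)]$ solves (10) with $\theta=0$, since $H^{-1}\xi=\xi$. Hence $c(|t|)$ is the autocovariance of $\langle\xi,x_t\rangle$, and Bochner's theorem provides $\mu$. By (i), $c(t)\ge1-t^2/2$, and Fatou's lemma bounds the second moment.

For (iv), let $R\to\infty$ along a sequence with $\Theta\phi''(R)=\theta$. For fixed $y\ne0$ we have $\phi''(Ry)-\phi''(R)\to0$. By dominated convergence, $\Theta\phi'(Ry)/R\to\theta y$. The maps $x\mapsto\nabla f_\Theta(Rx)/R$ are uniformly Lipschitz, so they converge locally uniformly to $x\mapsto(H+\theta\xi\xi^T)x$.

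Start (2) at $x_0=R\xi$ and divide by $R$. The noise and $w_0/R$ vanish in the limit. By Gronwall's inequality, $(x_{t'},w_{t'})/R$ converges almost surely to the solution of (10). Moreover $W_2(p_0,p^*)/R\to1$, and

$$W_2(p_{t'},p^*)\ge(\mathbb E|x_{t'}|^2)^{1/2}-(\mathbb E_{p^*}|x|^2)^{1/2}.$$

Dividing by $R$ and applying Fatou's lemma proves (iv). ∎

**Lemma 4.** Suppose $f=f_\Theta$ and $E(t)=O(e^{-\lambda t})$, and let $0<\rho<\lambda$. The Laplace transform $G$ of $g$ is a real rational function, bounded on $\operatorname{Re}s\ge-\rho$. It satisfies $G(0)=1$, and $|G(s)|\le1/\operatorname{Re}s$ for $\operatorname{Re}s>0$. On $\operatorname{Re}s\ge-\rho$, the function $\Theta G$ takes no value in $(-\infty,-1]\cup[1,\infty)$.

**Proof:** The transforms $\hat c_\theta$ are rational because (10) is a finite linear system. By Lemma 3(iv), they have no poles in $\operatorname{Re}s>-\lambda$. The same is then true of $G=1-s\hat c$, and $G(0)=1$. The bound $|G(s)|\le1/\operatorname{Re}s$ follows from $|g|\le1$. So $G$ vanishes at infinity and is bounded on the closed half plane.

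By Lemma 3(iii), $(1+\theta G)\hat c_\theta=\hat c$. If $\Theta G(s)$ were real with modulus at least 1, then $1+\theta G(s)=0$ for some $|\theta|\le\Theta$. This would force $\hat c(s)=0$, and hence $G(s)=1$, contradicting $\Theta<1$. ∎

## 4. Conclusion

We have determined how the Hessian oscillation of [1] limits what friction can achieve. The error can gain one factor of $\Theta$ per half period and no more. The optimal rate grows like $\pi^{-1}\sqrt m\log(1/\Theta)$, with an explicit second-order term. As $\Theta\to1$, no linear thermostat asymptotically beats the square root of the strong convexity constant.

These results concern continuous time, and we make no claim about the number of gradient evaluations after discretization. The constant $\eta(t)$ comes from compactness and is not explicit. If auxiliary coordinates are forbidden, the lower bounds remain valid, but whether they are attained depends on the spectrum of $H$. Friction that depends on time or position is not covered.
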